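\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\un}{\mathbf{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{No-Regret Learning in General Games without Bounded Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that polylogarithmic regret in multi-player general-sum games does not require losses to be smooth, or even Lipschitz. Suppose each of $m$ players chooses a distribution over $n$ actions, and her loss is an arbitrary $[0,1]$-valued convex function of that distribution, selected by her opponents' sampled actions. We give uncoupled full-information dynamics under which \emph{each player} has regret $O(m\log^3(nT))$ after $T$ rounds. This improves the adversarial rate $\tilde\Theta(\sqrt{nT})$ exponentially in both $n$ and $T$. For logarithmic utilities, as in portfolio selection, and for all exp-concave losses, we obtain regret $O(m\log n)$ at every horizon, with no bound on the losses or their gradients. The adversarial rate in that case is $\Theta(n\log T)$, and our dependence on $n$ is optimal.
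\end{abstract}

\section{Introduction}

Players who learn against one another can do much better than a player who learns against an adversary. This was first shown for two-player zero-sum games \cite{DDK11,RS13}. In general-sum games, individual regret was reduced from $\sqrt T$ to $T^{1/4}$ by \cite{SALS15}. Daskalakis, Fishelson and Golowich \cite{DFG21} then proved that Optimistic Hedge has regret $O(m\log n\log^4T)$ in every game with $m$ players and $n$ actions each. The dependence on $T$ has since been removed \cite{LFO26,ALM26}, and the best bound is now $O(\sqrt m\log n)$ \cite{SP26,HL26}.

In these results a player's loss is linear in her own strategy. Extensions to convex losses \cite{FAL22,SPF25} assume bounded, Lipschitz gradients, and their guarantees grow polynomially with the two constants. Many basic objectives have no useful constants of this kind. An investor, or a forecaster under the logarithmic score, has loss $-\log\ip{r}{x}$. A player who divides a budget to meet a demand has loss $(1-\ip{r}{x})_+$, where $r$ may be huge. A player who has $k$ attempts to hit a set $S$ fails with probability $(1-x(S))^k$. To our knowledge, the best general guarantees for such losses in games are the adversarial ones: $\tilde O(\sqrt{nT})$ for bounded convex losses and $O(n\log T)$ for logarithmic ones \cite{Cov91,HAK07}. Both are vacuous for $T\le n$, and both are essentially tight against an adversary.\footnote{For logarithmic losses see \cite{OC98}. For bounded ones, pair up the actions, draw an action $\omega$ uniformly in each round, and charge $(1-nx(\omega)/2)_+$. Every strategy pays at least $1/2$ per round in expectation. The uniform distribution on the more frequent member of each pair pays $T/2-\Omega(\sqrt{nT})$ in expected total when $T\ge n$.}

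It is therefore natural to ask whether the speed-up of \cite{DFG21} comes from the regularity of the losses or from the way players affect each other. We show that the latter suffices. Call a game \emph{sampled} if the loss of player $i$ is
\[
\E_{a_{-i}\sim x_{-i}}\,[f_i(x_i,a_{-i})],
\]
with $f_i$ convex in its first argument. Normal-form games are the sampled games in which every $f_i$ is linear. As in \cite{DFG21}, each player observes her expected loss function after each round.

\begin{table}[t]
\centering
\caption{Individual regret in sampled games with $m$ players and $n$ actions per player. The last column gives the optimal rate against an adversary for $T\ge n^2$; $\tilde O,\tilde\Theta$ hide logarithmic factors.}
\label{tab:prior}
\begin{tabular}{llcc}
\toprule
Losses & Source & Regret in games & Adversarial regret\\
\midrule
Linear, in $[0,1]$ & \cite{DFG21} & $O(m\log n\log^4T)$ & $\Theta(\sqrt{T\log n})$\\
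 & \cite{SP26,HL26} & $O(\sqrt m\log n)$ & \\
\midrule
Convex, in $[0,1]$ & Continuous Hedge & $\tilde O(\sqrt{nT})$ & $\tilde\Theta(\sqrt{nT})$\\
 & \textbf{Theorem \ref{thm:bounded}} & $O(m\log^2(nT)\log T)$ & \\
\midrule
Logarithmic & \cite{Cov91,HAK07} & $O(n\log T)$ & $\Theta(n\log T)$\\
 & \textbf{Theorem \ref{thm:log}} & $O(m\log n)$ & \\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Abbreviated version of Theorems \ref{thm:bounded} and \ref{thm:log}]\label{thm:intro}
For sampled games with $m$ players and $n$ actions each, there are deterministic uncoupled dynamics with the following guarantees.
\begin{enumerate}
\item If the $f_i$ take values in $[0,1]$, every player has regret $O(m\log^2(nT)\log T)$.
\item If each $e^{-f_i(\cdot,a_{-i})}$ is concave, every player has regret $O(m\log n)$ for all $T$ simultaneously.
\end{enumerate}
\end{theorem}

In both cases the uniform distribution over the played profiles is an $\epsilon$-approximate coarse correlated equilibrium of the convex game after $\tilde O(m/\epsilon)$ rounds. For linear losses, self-play improves only the dependence on $T$. Here it also replaces a polynomial dependence on $n$ by a polylogarithmic one.

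The formal statements allow more general interactions than sampling. They replace $m$ by a parameter $\beta$ measuring how strongly the opponents' strategies affect the law of a player's loss. We show that the linear dependence on $\beta$ is optimal up to a logarithm (Theorem \ref{thm:lower}), whereas $\sqrt\beta$ suffices for linear losses.

\subsection{Related work}

Table \ref{tab:prior} compares our bounds with earlier ones. For two-player zero-sum games with nonnegative entries, \cite{DK26} recently obtained an accelerated rate that does not depend on the size of the entries. Games in which strategies shift a data distribution are studied in performative prediction \cite{PZMH20,NFD23}, typically under smoothness and strong convexity or monotonicity.

We use several existing ideas. Balancing prediction error against the learner's own movement is due to \cite{CYL12,RS13,SALS15}, and updates that do not linearize the loss are studied in \cite{KB10}. Slowing down a player whose regret is negative comes from \cite{FAL22,SPF25}; see also \cite{HL26}. Controlling opponents in Hellinger distance, and keeping the optimistic correction strong while the underlying learner slows, are ideas we take from \cite{SP26}. Lemma \ref{lem:stale-log} is a subgradient form of the bound of Barron and Cover \cite{BC88} on the cost of investing under a wrong distribution. Averaging over lookahead horizons is reminiscent of averaging fixed horizon control \cite{LLWA12}. The main new ingredients are Lemma \ref{lem:stale-bounded}, which replaces a gradient bound by the optimality condition of the update, and the movement bound of Lemma \ref{lem:move}.

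\section{Preliminaries}

\paragraph{Notation.} Logarithms are natural and $n\ge2$. We write $\Delta$ for the simplex on $[n]$, $\Delta^\circ$ for its relative interior, $e_a$ for its vertices and $\un$ for the uniform distribution. Subgradients are taken relative to $\Delta$. The letter $C$ denotes absolute constants that may change between occurrences.

\paragraph{Distributions \& divergences.} Let $\KL(p;q)=\sum p\log(p/q)$, $\chi^2(p;q)=\sum(p-q)^2/q$ and $H^2(p;q)=\sum(\sqrt p-\sqrt q)^2$, with integrals for general laws. Then $H$ is a metric, $H^2\le2$, and $H^2\le\KL\le\chi^2$. Both $\KL$ and $H^2$ are jointly convex and subadditive over products. We use the Donsker--Varadhan inequality $\E_{p}W\le\KL(p;q)+\log\E_qe^W$.

\paragraph{No-regret learning in games.} Player $i\in[m]$ has a function $f_i(x,\omega)$ of her strategy $x\in\Delta$ and an outcome $\omega$, measurable in $\omega$. The law $P_i(x_{-i})$ of the outcome depends on the other players' strategies. We consider two kinds of losses.
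\begin{itemize}
\item \emph{Bounded convex:} each $f_i(\cdot,\omega):\Delta\to[0,1]$ is convex.
\item \emph{Logarithmic:} $f_i=-\log R_i$, where each $R_i(\cdot,\omega)$ is nonnegative, continuous and concave, and $f_i(\un,\cdot)$ is integrable under every law considered. These are the $1$-exp-concave losses. Portfolio selection is the case of linear $R_i$.
\end{itemize}
In round $t$ the players simultaneously choose strategies $x_{i,t}$. Player $i$ then observes the function $F_{i,t}=\E_{\omega\sim P_{i,t}}f_i(\cdot,\omega)$, where $P_{i,t}=P_i(x_{-i,t})$, and nothing else. Her regret is
\[
\Reg_{i,T}=\sum_{t=1}^TF_{i,t}(x_{i,t})-\inf_{x\in\Delta}\sum_{t=1}^TF_{i,t}(x).
\]
We drop the index $i$ when discussing a single player.

\begin{defn}[Influence]
A game has \emph{influence} $\beta$ if there are weights $c_{ij}\ge0$ with $\sum_{j\ne i}c_{ij}\le1$ such that, for $d\in\{\KL,H^2\}$, every $i$, and all profiles $x,x'\in(\Delta^\circ)^m$,
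\[
d\big(P_i(x'_{-i});P_i(x_{-i})\big)\le\beta\sum_{j\ne i}c_{ij}\,d(x'_j;x_j).
\]
\end{defn}

By subadditivity, a sampled game has influence $m-1$, or $k$ if each loss involves at most $k$ opponents. For a different example, consider a market in which popular assets yield less. Let $R_i(x,(r,v))=\sum_ax(a)r(a)e^{v(a)}$, where $r\ge0$ has a fixed law, $v\sim\mathcal N(-\kappa\bar x,\sigma^2I)$ is independent of $r$, and $\bar x$ is the opponents' mean portfolio. The KL divergence between two such laws is $\kappa^2\|\bar x'-\bar x\|_2^2/(2\sigma^2)\le(2\kappa^2/\sigma^2)H^2(\bar x';\bar x)$. So this game has influence $2\kappa^2/\sigma^2$ for any number of players.

\paragraph{Implicit optimistic Hedge.} Given $T\ge2$, let $\Gamma=1+\log(nT)$ and $X=\{x\in\Delta:x(a)\ge1/(nT)\ \forall a\}$. Set $x_1=w_2=\un$ and $\tau_2=1$. For $t\ge2$, play $x_t$ and update as follows:
\begin{align}
x_t&=\argmin_{x\in X}\ F_{t-1}(x)+\tau_t\KL(x;w_t),&
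w_{t+1}&=\argmin_{x\in X}\ F_t(x)+\tau_t\KL(x;w_t),\nonumber\\
d_t&=H^2(x_t;w_t)+H^2(w_{t+1};x_t),&
\tau_{t+1}&=\tau_t\Big(1+\frac{d_t}{4\Gamma}\Big).\label{eq:alg1}
\end{align}

\paragraph{Averaged-lookahead Hedge.} This algorithm has a parameter $\mu>0$. Let $\Lambda=1+\log n$ and $\psi=\KL(\cdot;\un)$, and let $\xi>0$ be a random variable with density $30\xi^2(1+\xi)^{-6}$. Set $x_1=\un$ and $B_2=100$. For $t\ge2$, let $\tau_t=\mu B_t$, $K_t=1+B_t\xi$, and
\begin{equation}\label{eq:alg2}
G_t=\sum_{s=2}^{t-1}F_s+\tau_t\psi,\qquad z_t(k)=\argmin_{\Delta^\circ}\,(G_t+kF_{t-1})\quad(k\ge0),\qquad x_t=\E\,z_t(K_t).
\end{equation}
Thus $z_t(k)$ is where the regularized leader would be if the latest loss recurred $k$ more times. The scale $B_t$ grows when looking ahead makes a difference:
\begin{equation}\label{eq:alg2b}
s_t(k)=\min\Big\{2,\frac{G_t(z_t(k))-\min G_t}{\tau_t}\Big\},\qquad\gamma_t=\E\Big[\frac{B_t}{K_t}\,s_t(K_t)\Big],\qquad B_{t+1}=B_t+\frac{\gamma_t}{\Lambda}.
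\end{equation}

\section{Results}

\begin{theorem}[Bounded convex losses]\label{thm:bounded}
Suppose a game has bounded convex losses and influence $\beta$, and all players use (\ref{eq:alg1}). Then for every player $i$,
\[
\Reg_{i,T}\le2+2\Gamma+400\,\beta\,\Gamma^2\log(53T).
\]
\end{theorem}

The players in Theorem \ref{thm:bounded} need not know $m$ or $\beta$.

\begin{theorem}[Logarithmic losses]\label{thm:log}
Suppose a game has logarithmic losses and influence $\beta\ge1$, and all players use (\ref{eq:alg2})--(\ref{eq:alg2b}) with $\mu=64\beta$. Then for every player $i$ and every $T$,
\[
\Reg_{i,T}\le C\beta\log n.
\]
If the losses are instead linear with values in $[0,1]$, then $\mu=64\sqrt\beta$ gives $\Reg_{i,T}\le C\sqrt\beta\log n$.
\end{theorem}

The last sentence recovers the bound of \cite{SP26,HL26} for normal-form games. The next theorem shows that its square root cannot be extended to either of our two classes.

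\begin{theorem}[Lower bounds]\label{thm:lower}
Consider any dynamics, possibly randomized and centrally coordinated, that learn about the game only through the observed loss functions.
\begin{enumerate}
\item For every $n$ there is a game with logarithmic losses and influence $0$ in which a player has expected regret at least $\log n$ for all $T\ge1$.
\item For every $N\ge2$ there is a two-player game with $n=40N^3$ and influence $O(N\log N)$, whose losses are both bounded convex and logarithmic, in which $\max_i\Reg_{i,N}\ge N/20$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Both algorithms can be modified to retain the adversarial rates of Table \ref{tab:prior} (Corollary \ref{cor:adv}).

The results have the following limits. They use the whole expected loss function; the example in the footnote shows that one sampled outcome per round would not suffice. We count rounds and make no claim about running time: (\ref{eq:alg1}) solves two convex programs per round, and (\ref{eq:alg2}) integrates over a one-parameter family of them. Theorem \ref{thm:lower} treats the factors $\beta$ and $\log n$ separately, and its second game is not sampled, so the best dependence on $m$ in sampled games remains open. We also do not know whether the dependence on $T$ in Theorem \ref{thm:bounded} is needed.

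\section{Proof overview}

Both upper bounds rest on two estimates. A player's regret is controlled by the total squared movement of her outcome law, and each player's strategy has small total squared movement. The definition of influence connects the two.

\subsection{Stale subgradients}\label{sec:stale}

An optimistic player responds to the previous loss $F=\E_Pf$ but is charged the new loss $F'=\E_{P'}f$. The gradients of $F$ and $F'$ may be arbitrarily far apart even when $P$ and $P'$ are close. We ask only that a subgradient of $F$ be an approximate subgradient of $F'$.

\begin{lemma}\label{lem:stale-bounded}
Let $f$ be bounded convex, $x\in\Delta^\circ$ and $g\in\partial F(x)$. Put $q(a)=1-\ip{g}{e_a-x}$. Then $q\ge0$, and for all $x'\in\Delta$,
\[
F'(x)-F'(x')\le\ip{g}{x-x'}+H^2(P';P)+\sqrt{24\|q\|_\infty}\;H(P';P)\,H(x';x).
\]
\end{lemma}

The reason is that a bounded convex function can fall steeply toward a vertex but cannot rise steeply toward one. After a shift, all its negated subgradients are nonnegative, so they cannot cancel when averaged over outcomes.

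Lemma \ref{lem:stale-bounded} involves a single subgradient of the \emph{old} loss, and only through the square root of its size. The optimality condition for $x_t$ in (\ref{eq:alg1}) supplies a subgradient with $\|q\|_\infty\le2\tau_t\Gamma$, whatever the loss is. Because of the square root, the regularizer can absorb this factor of $\tau_t$.

For logarithmic losses the size of the subgradient plays no role.

\begin{lemma}\label{lem:stale-log}
Let $x,x'\in\Delta^\circ$ and $g\in\partial F(x)$. Then $F'(x)-F'(x')-\ip{g}{x-x'}$ is at most $\KL(P';P)$ if $f$ is logarithmic, and at most $\sqrt{\KL(P';P)\KL(x';x)}$ if $f$ is linear with values in $[0,1]$.
\end{lemma}

\subsection{An adversarial regret bound for bounded losses}\label{sec:bounded}

The analysis of optimistic mirror descent leaves a negative term $\tau_td_t/2$ in each round. The update (\ref{eq:alg1}) spends half of it on raising $\tau_t$, so $\tau_t$ grows exponentially in the accumulated movement. The other half makes the regret negative in proportion to $\tau_t$. Since regret is at least $-T$, the movement must be polylogarithmic.

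\begin{lemma}\label{lem:bounded}
Suppose a player with bounded convex losses uses (\ref{eq:alg1}) against arbitrary laws $P_1,\dots,P_T$. Then
\[
\Reg_T\le2+2\Gamma+25\Gamma\sum_{t=2}^TH^2(P_t;P_{t-1})\qquad\text{and}\qquad\sum_{t=2}^TH^2(x_t;x_{t-1})\le16\Gamma\log(53T).
\]
\end{lemma}

Theorem \ref{thm:bounded} follows by applying the first inequality to player $i$ and the second to each of her opponents.

\subsection{Removing the horizon}\label{sec:log}

In the preceding argument each doubling of $\tau_t$ permits the same amount of movement, which produces a factor $\log T$. Averaged-lookahead Hedge looks about $B_t$ rounds ahead. This earns a negative term $\mu\gamma_t$, while the movement it generates is only $O(\gamma_t/B_t^2)$, a summable quantity.

To state this, suppose the losses are logarithmic or linear, and that for some $A,L,D_t\ge0$, all $t\ge2$, all $x,x'\in\Delta^\circ$ and all $g\in\partial F_{t-1}(x)$,
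\begin{equation}\label{eq:S}
F_t(x)-F_t(x')\le\ip{g}{x-x'}+AD_t+L\sqrt{D_t\KL(x';x)}.
\end{equation}

\begin{lemma}\label{lem:regret}
Under (\ref{eq:S}), the iterates (\ref{eq:alg2}) satisfy, for all $x^\star\in\Delta$ and all $T$,
\[
\sum_{t=2}^T\big(F_t(x_t)-F_t(x^\star)\big)\le100\mu\Lambda+\Big(A+\frac{L^2}{\mu}\Big)\sum_{t=2}^TD_t.
\]
\end{lemma}

\begin{lemma}\label{lem:move}
Under (\ref{eq:S}), the iterates (\ref{eq:alg2}) satisfy, for all $T$,
\[
\sum_{t=1}^T\KL(x_{t+1};x_t)\le C\Lambda+\Big(\frac{16A}{\mu}+\frac{28L^2}{\mu^2}\Big)\sum_{t=2}^TD_t.
\]
\end{lemma}

The difficulty in Lemma \ref{lem:move} is that $z_t(k)$ can change abruptly with $k$. We avoid differentiating it. The points $z_t(k)$ and $z_{t+1}(k-1)$ are forecasts for the same future round, so they differ only through the change in the loss and in $\tau_t$. Shifting $k-1$ back to $k$ is then a small change in the \emph{density} of the lookahead, which is smooth by design.

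\begin{thebibliography}{PZMH20}
\small
\bibitem[ALM26]{ALM26} O. Abbadi, R. Laraki, P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.
\bibitem[BC88]{BC88} A. Barron, T. Cover. A bound on the financial value of information. \emph{IEEE Trans. Inform. Theory}, 1988.
\bibitem[Cov91]{Cov91} T. Cover. Universal portfolios. \emph{Mathematical Finance}, 1991.
\bibitem[CYL+12]{CYL12} C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J.~Lu, R. Jin, S. Zhu. Online optimization with gradual variations. \emph{COLT}, 2012.
\bibitem[DDK11]{DDK11} C. Daskalakis, A. Deckelbaum, A. Kim. Near-optimal no-regret algorithms for zero-sum games. \emph{SODA}, 2011.
\bibitem[DFG21]{DFG21} C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. \emph{NeurIPS}, 2021.
\bibitem[DK26]{DK26} J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
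\bibitem[FAL+22]{FAL22} G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer, T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. \emph{NeurIPS}, 2022.
\bibitem[HAK07]{HAK07} E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem[HL26]{HL26} J. Ha, H. Luo. Cautiously adaptive Optimistic Hedge in general-sum games: constant regret and (doubly) exponential improvement. arXiv:2611.41020, 2026.
\bibitem[KB10]{KB10} B. Kulis, P. Bartlett. Implicit online learning. \emph{ICML}, 2010.
\bibitem[LLWA12]{LLWA12} M. Lin, Z. Liu, A. Wierman, L. Andrew. Online algorithms for geographical load balancing. \emph{IGCC}, 2012.
\bibitem[NFD+23]{NFD23} A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel, L. Ratliff. Multiplayer performative prediction: learning in decision-dependent games. \emph{JMLR}, 2023.
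\bibitem[OC98]{OC98} E. Ordentlich, T. Cover. The cost of achieving the best portfolio in hindsight. \emph{Math. Oper. Res.}, 1998.
\bibitem[PZMH20]{PZMH20} J. Perdomo, T. Zrnic, C. Mendler-D\"unner, M. Hardt. Performative prediction. \emph{ICML}, 2020.
\bibitem[RS13]{RS13} A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. \emph{NeurIPS}, 2013.
\bibitem[RW82]{RW82} R. T. Rockafellar, R. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. \emph{Stochastics}, 1982.
\bibitem[SALS15]{SALS15} V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. \emph{NeurIPS}, 2015.
\bibitem[SP26]{SP26} A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
\bibitem[SPF25]{SPF25} A. Soleymani, G. Piliouras, G. Farina. Cautious optimism: a meta-algorithm for near-constant regret in general games. arXiv:2506.05005, 2025.
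\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:stale}}

We first record a consequence of concavity. If $x,y\in\Delta$ and $x\ge cy$ coordinatewise for some $c>0$, then $x=cy+(1-c)v$ with $v\in\Delta$. Hence for logarithmic losses
\begin{equation}\label{eq:dom}
R(x,\omega)\ge cR(y,\omega),\qquad F(x)\le F(y)+\log(1/c).
\end{equation}
In particular, $F$ is finite on $\Delta^\circ$, satisfies $F(\un)\le\inf F+\log n$, and is lower semicontinuous by Fatou's lemma.

\begin{proof}[Proof of Lemma \ref{lem:stale-bounded}]
We use the following standard fact \cite{RW82}. If a convex integrand is integrable near $x$, then every subgradient of its expectation at $x$ is the expectation of a measurable choice of subgradients. (For finitely many outcomes this is the sum rule.) So write $g=\E_Pg_\omega$ with $g_\omega\in\partial f(x,\omega)$ for every $\omega$, and put
\[
q_\omega(a)=1-\ip{g_\omega}{e_a-x}\ \ge\ 1-\big(f(e_a,\omega)-f(x,\omega)\big)\ \ge\ 0.
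\]
Then $\E_Pq_\omega=q$ and $\ip{q_\omega}{x}=1$. Let $Z=\ip{q_\omega}{x'}\ge0$ and $U=\min\{1,Z-1\}\in[-1,1]$.

We have $f(x,\omega)-f(x',\omega)\le\ip{g_\omega}{x-x'}=Z-1$, and the left side is also at most $1$. Therefore $F'(x)-F'(x')\le\E_{P'}U$, while $\ip{g}{x-x'}=\E_P[Z-1]\ge\E_PU$. For densities $p,p'$ of $P,P'$, write
\[
p'-p=(\sqrt{p'}-\sqrt p)^2+2\sqrt p\,(\sqrt{p'}-\sqrt p).
\]
The Cauchy--Schwarz inequality then gives
\[
F'(x)-F'(x')-\ip{g}{x-x'}\le\E_{P'}U-\E_PU\le H^2(P';P)+2H(P';P)\sqrt{\E_PU^2}.
\]
Considering $Z\le2$ and $Z>2$ separately shows that $|U|\le(\sqrt2+1)|\sqrt Z-1|$. By the triangle inequality for the Euclidean seminorm with weights $q_\omega$,
\[
(\sqrt Z-1)^2=\Big(\sqrt{\ip{q_\omega}{x'}}-\sqrt{\ip{q_\omega}{x}}\Big)^2\le\sum_aq_\omega(a)\Big(\sqrt{x'(a)}-\sqrt{x(a)}\Big)^2.
\]
Thus $\E_PU^2\le6\|q\|_\infty H^2(x';x)$, and the lemma follows.
\end{proof}

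\begin{proof}[Proof of Lemma \ref{lem:stale-log}]
In the logarithmic case let $Z=R(x',\omega)/R(x,\omega)$. By (\ref{eq:dom}), $Z$ lies between two positive constants almost surely under both laws. For $s\in(0,1)$, concavity of $R$ gives
\[
s\ip{g}{x'-x}\le F(x+s(x'-x))-F(x)\le-\E_P\log(1+s(Z-1)).
\]
Dividing by $s$ and letting $s\to0$ yields $\E_PZ-1\le\ip{g}{x-x'}$. By Donsker--Varadhan,
\[
F'(x)-F'(x')=\E_{P'}\log Z\le\KL(P';P)+\log\E_PZ\le\KL(P';P)+\ip{g}{x-x'}.
\]
In the linear case write $F=\ip{\ell}{\cdot}$ and $F'=\ip{\ell'}{\cdot}$. The quantity to be bounded is $\ip{\ell'-\ell}{x-x'}$. Pinsker's inequality gives $\|\ell'-\ell\|_\infty\le\sqrt{\KL(P';P)/2}$ and $\|x-x'\|_1\le\sqrt{2\KL(x';x)}$.
\end{proof}

\section{Proofs for Section \ref{sec:bounded}}

\subsection{Proof of Lemma \ref{lem:bounded}}

Fix $t\ge2$ and write $h_t=H^2(P_t;P_{t-1})$. Since $X\subset\Delta^\circ$, optimality of $x_t$ provides $g\in\partial F_{t-1}(x_t)$ such that, for all $y\in X$,
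\begin{equation}\label{eq:vi}
\ip{g}{x_t-y}\le\tau_t\ip{\log(x_t/w_t)}{y-x_t}=\tau_t\big[\KL(y;w_t)-\KL(y;x_t)-\KL(x_t;w_t)\big].
\end{equation}

\paragraph{Bounding the subgradient.} Let $q\ge0$ be associated with $g$ as in Lemma \ref{lem:stale-bounded}, and take $y=(1-1/T)e_a+\un/T\in X$. Every entry of $\log(x_t/w_t)$ is at most $\log(nT)$, and $\ip{\log(x_t/w_t)}{x_t}\ge0$. As $\tau_t\ge1$, (\ref{eq:vi}) gives
\[
\frac{q(a)}2\le\ip{q}{y}=1+\ip{g}{x_t-y}\le1+\tau_t\log(nT)\le\tau_t\Gamma.
\]
Lemma \ref{lem:stale-bounded} and the AM--GM inequality now yield
\begin{align}
F_t(x_t)-F_t(w_{t+1})&\le\ip{g}{x_t-w_{t+1}}+h_t+\sqrt{48\tau_t\Gamma h_t}\,H(w_{t+1};x_t)\nonumber\\
&\le\ip{g}{x_t-w_{t+1}}+25\Gamma h_t+\frac{\tau_t}2H^2(w_{t+1};x_t).\label{eq:b1}
\end{align}

\paragraph{Bounding the regret.} Fix $x^\star\in\Delta$ and let $y^\star=(1-1/T)x^\star+\un/T\in X$. The analogue of (\ref{eq:vi}) for $w_{t+1}$, together with convexity of $F_t$, gives
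\begin{equation}\label{eq:b2}
F_t(w_{t+1})-F_t(y^\star)\le\tau_t\big[\KL(y^\star;w_t)-\KL(y^\star;w_{t+1})-\KL(w_{t+1};w_t)\big].
\end{equation}
Add (\ref{eq:b1}), (\ref{eq:b2}), and (\ref{eq:vi}) with $y=w_{t+1}$. Using $H^2\le\KL$,
\[
F_t(x_t)-F_t(y^\star)\le\tau_t\big[\KL(y^\star;w_t)-\KL(y^\star;w_{t+1})\big]+25\Gamma h_t-\frac{\tau_td_t}2.
\]
Sum over $2\le t\le T$. The sequence $\tau_t$ is nondecreasing and $\KL(y^\star;w_t)\le\Gamma$, so the first terms sum to at most $\Gamma\tau_{T+1}$. By (\ref{eq:alg1}), $\tau_td_t/2=2\Gamma(\tau_{t+1}-\tau_t)$. The first round costs at most $1$, and $F_t(y^\star)\le F_t(x^\star)+1/T$. Therefore
\begin{equation}\label{eq:b3}
\Reg_T\le2+2\Gamma-\Gamma\tau_{T+1}+25\Gamma\sum_{t=2}^Th_t,
\end{equation}
which implies the first claim.

\paragraph{Bounding the movement.} Since $\Reg_T\ge-T$ and $h_t\le2$, (\ref{eq:b3}) gives $\tau_{T+1}\le4+51T\le53T$. As $d_t/(4\Gamma)\le1$ and $\log(1+s)\ge s/2$ on $[0,1]$,
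\[
\sum_{t=2}^Td_t\le8\Gamma\log\tau_{T+1}\le8\Gamma\log(53T).
\]
Finally, $H^2(x_t;x_{t-1})\le2H^2(x_t;w_t)+2H^2(w_t;x_{t-1})$ and $w_2=x_1$. So $\sum_tH^2(x_t;x_{t-1})\le2\sum_td_t$, which proves the second claim.\qed

\subsection{Completing the proof of Theorem \ref{thm:bounded}}

By the definition of influence and the second claim of Lemma \ref{lem:bounded},
\[
\sum_{t=2}^TH^2(P_{i,t};P_{i,t-1})\le\beta\sum_{j\ne i}c_{ij}\sum_{t=2}^TH^2(x_{j,t};x_{j,t-1})\le16\beta\Gamma\log(53T).
\]
Substitute this into the first claim.\qed

\section{Proofs for Section \ref{sec:log}}

\subsection{Preliminary lemmas}

The variables $\xi$ and $1/\xi$ have the same law. Their median is $1$, and beta integrals give $\E\xi=3/2$ and $\E\xi^2=6$. Write $\delta_t=\gamma_t/(\Lambda B_t)$, so that $B_{t+1}=(1+\delta_t)B_t$. Since $B_t\ge100$,
\begin{equation}\label{eq:moments}
\gamma_t\le3,\qquad\delta_t\le\frac{0.03}\Lambda,\qquad\E\frac{K_t}{B_t}\le2,\qquad\E\frac{K_t^2}{B_t^2}\le7.
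\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
\sum_{t\ge2}\frac{\gamma_t}{B_t^2}=\Lambda\sum_{t\ge2}\frac{B_{t+1}-B_t}{B_t^2}\le2\Lambda\sum_{t\ge2}\Big(\frac1{B_t}-\frac1{B_{t+1}}\Big)\le\Lambda.
\end{equation}

The objective defining $z_t(k)$ is lower semicontinuous and strongly convex on $\Delta$, and $\psi$ has slope $-\infty$ when moving inward from the boundary. So $z_t(k)$ exists, is unique, and is continuous in $k$. Throughout this appendix, $w_t=z_t(0)$ and $V_t=G_t(w_t)=\min G_t$.

\begin{lemma}\label{lem:basic}
The function $s_t$ is nondecreasing, and $H^2(z_t(k);w_t)\le s_t(k)$. Furthermore, assume (\ref{eq:S}), and let $z=z_t(k)$ and $\varepsilon_t(k)=\big(A+\frac{kL^2}{2\tau_t}\big)D_t$. Then for all $y\in\Delta^\circ$,
\begin{equation}\label{eq:key}
G_t(z)+kF_t(z)+\frac{\tau_t}2\KL(y;z)\le G_t(y)+kF_t(y)+k\,\varepsilon_t(k).
\end{equation}
\end{lemma}

\begin{proof}
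By optimality there is $g\in\partial F_{t-1}(z)$ with $-kg\in\partial G_t(z)$. The function $G_t-\tau_t\psi$ is convex and the Bregman divergence of $\psi$ is $\KL$, so
\begin{equation}\label{eq:opt}
G_t(y)\ge G_t(z)+k\ip{g}{z-y}+\tau_t\KL(y;z).
\end{equation}
The case $k=0$ shows that $H^2(z_t(k');w_t)\le s_t(k')$ for every $k'$. To get (\ref{eq:key}), combine (\ref{eq:opt}) with $k$ times (\ref{eq:S}), and use
\[
kL\sqrt{D_t\KL(y;z)}\le\frac{\tau_t}2\KL(y;z)+\frac{k^2L^2D_t}{2\tau_t}.
\]
For monotonicity, let $k<k'$ and $z'=z_t(k')$. Comparing both objectives at $z$ and $z'$ gives $F_{t-1}(z')\le F_{t-1}(z)$. Hence $G_t(z)-G_t(z')\le k(F_{t-1}(z')-F_{t-1}(z))\le0$.
\end{proof}

\begin{lemma}\label{lem:entropy}
For $z,z'\in\Delta^\circ$ and $0\le\lambda\le1/(2\Lambda)$, we have $\lambda(\psi(z)-\psi(z'))\le\KL(z';z)+6\lambda^2\Lambda^2$.
\end{lemma}

\begin{proof}
Let $Y=-\log z\ge0$. Convexity gives $\psi(z)-\psi(z')\le\ip{z'-z}{Y}$. By Donsker--Varadhan and the inequality $e^y\le1+y+y^2e^y/2$ for $y\ge0$,
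\[
\lambda\ip{z'-z}{Y}\le\KL(z';z)+\frac{\lambda^2}2\ip{z}{Y^2e^{\lambda Y}}.
\]
Since $Y^2\le4\Lambda^2e^{Y/(2\Lambda)}$, the last inner product is at most $4\Lambda^2\sum_az(a)^{1-1/\Lambda}\le4\Lambda^2n^{1/\Lambda}\le4e\Lambda^2$.
\end{proof}

\begin{lemma}\label{lem:triangle}
If $x,y,z\in\Delta^\circ$ and $x\le2y$, then $\KL(x;z)\le2\chi^2(x;y)+2\KL(y;z)$.
\end{lemma}

\begin{proof}
Let $s=x/y-1\le1$ and $v=\log(y/z)$. Then $\KL(x;z)=\KL(x;y)+\KL(y;z)+\ip{y}{sv}$. For $c\ge0$ we have $-cv-e^{-v}\le c\log c-c\le c^2-2c$. With $c=1-s$ this reads $sv\le s^2+v-1+e^{-v}$. Hence $\ip{y}{sv}\le\chi^2(x;y)+\KL(y;z)$. Now use $\KL(x;y)\le\chi^2(x;y)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:regret}}

Let $k\ge1$. Since $G_t(w_{t+1})\ge V_t$ and $G_{t+1}\ge G_t+F_t$,
\[
G_t(w_{t+1})-V_t+kF_t(w_{t+1})\le k\big[G_t(w_{t+1})-V_t+F_t(w_{t+1})\big]\le k(V_{t+1}-V_t).
\]
Apply (\ref{eq:key}) with $y=w_{t+1}$, subtract $V_t$ and divide by $k$:
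\[
F_t(z_t(k))\le V_{t+1}-V_t+\varepsilon_t(k)-\frac{\tau_ts_t(k)}k.
\]
Average over $k=K_t$. By Jensen's inequality and (\ref{eq:moments}),
\[
F_t(x_t)\le V_{t+1}-V_t+(A+L^2/\mu)D_t-\mu\gamma_t.
\]
Now sum over $t$. We have $V_2=0$ and $V_{T+1}\le\sum_{t=2}^TF_t(x^\star)+\tau_{T+1}\Lambda$. By (\ref{eq:alg2b}), $\tau_{T+1}\Lambda=100\mu\Lambda+\mu\sum_{t=2}^T\gamma_t$, so the terms involving $\gamma_t$ cancel.\qed

\subsection{Proof of Lemma \ref{lem:move}}

For $t\ge2$ define the intermediate point
\[
\tilde x_t=\E\,z_{t+1}(K_t-1)=\E\,z_{t+1}(B_t\xi).
\]
We compare it first with $x_t$ and then with $x_{t+1}$.

\begin{lemma}\label{lem:revise}
$\KL(\tilde x_t;x_t)\le(8A/\mu+14L^2/\mu^2)D_t+C\gamma_t/B_t^2$.
\end{lemma}

\begin{proof}
Fix $k>1$, and let $z=z_t(k)$, $z'=z_{t+1}(k-1)$ and $d=\KL(z';z)$. The point $z'$ minimizes
\[
G_{t+1}+(k-1)F_t=G_t+kF_t+\delta_t\tau_t\psi.
\]
Compare its value with the value at $z$, and apply (\ref{eq:key}) with $y=z'$. This gives
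\[
\frac d2\le\frac{k\varepsilon_t(k)}{\tau_t}+\delta_t(\psi(z)-\psi(z')).
\]
By Lemma \ref{lem:entropy} with $\lambda=4\delta_t$, the last term is at most $d/4+24\gamma_t^2/B_t^2$. So $d\le4k\varepsilon_t(k)/\tau_t+96\gamma_t^2/B_t^2$. Average over $k=K_t$, using joint convexity of $\KL$ and (\ref{eq:moments}).
\end{proof}

\begin{lemma}\label{lem:slide}
We have $x_{t+1}\le2\tilde x_t$ and $\chi^2(x_{t+1};\tilde x_t)\le C(\gamma_t/B_t^2+\gamma_{t+1}/B_{t+1}^2)$.
\end{lemma}

\begin{proof}
Abbreviate $B=B_t$, $B'=B_{t+1}$, $\delta=\delta_t$, $z=z_{t+1}$ and $s=s_{t+1}$. Expectations below are over $k=B\xi$, whose density is $30B^3k^2/(B+k)^6$. The ratio of the density of $K_{t+1}$ to this one is zero for $k\le1$, and for $k>1$ it is
\[
r(k)=(1+\delta)^3\Big(1-\frac1k\Big)^2\Big(\frac{B+k}{B'+k-1}\Big)^6\le1.03^3\cdot1.01^6<2.
\]
Since $x_{t+1}=\E[r(k)z(k)]$, the first claim follows. The last fraction differs from $1$ by $|1-\delta B|/(B'+k-1)\le1/k+\delta$. Hence $\sigma=r-1$ satisfies $\E\sigma=0$ and $|\sigma(k)|\le C(\delta+1/k)$ for all $k>0$.

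Let $v=\E[z(k)\mid k\le B]$. The conditioning event has probability $1/2$, so $v\le2\tilde x_t$. We have $x_{t+1}-\tilde x_t=\E[\sigma\cdot(z-v)]$. Applying Cauchy--Schwarz in each coordinate,
\[
(x_{t+1}-\tilde x_t)^2\le\E\big[\sigma^2(\sqrt z-\sqrt v)^2\big]\cdot\E\big[(\sqrt z+\sqrt v)^2\big]\le6\,\tilde x_t\,\E\big[\sigma^2(\sqrt z-\sqrt v)^2\big].
\]
By Lemma \ref{lem:basic} and convexity, $H^2(v;w_{t+1})\le s(B)$. Therefore $H^2(z(k);v)\le\min\{2,\,2s(k)+2s(B)\}$, and
\begin{equation}\label{eq:chi}
\chi^2(x_{t+1};\tilde x_t)\le6\,\E\big[\sigma^2H^2(z(k);v)\big]\le C\delta^2+\frac{C}{B^2}\,\E\Big[\frac{s(B\xi)+s(B)}{\xi^2}\Big].
\end{equation}
Let $J=\E[\mathbf 1_{\xi\ge1}\,s(B\xi)/\xi]$. As $s$ is nondecreasing, $s(B)\le CJ$ and $\E[s(B\xi)/\xi^2]\le6s(B)+J$. So the last expectation in (\ref{eq:chi}) is at most $CJ$. For $\xi\ge1$ we have $s(B\xi)\le s(1+B'\xi)$ and $1/\xi\le2B'/(1+B'\xi)$, which gives $J\le2\gamma_{t+1}$. Finally, $\delta^2\le3\gamma_t/B^2$ and $B'\le2B$.
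\end{proof}

By Lemma \ref{lem:triangle}, $\KL(x_{t+1};x_t)\le2\chi^2(x_{t+1};\tilde x_t)+2\KL(\tilde x_t;x_t)$ for $t\ge2$. Also $\KL(x_2;x_1)\le\log n$, since $x_1=\un$. Summing, and using Lemmas \ref{lem:revise} and \ref{lem:slide} together with (\ref{eq:sum}), proves Lemma \ref{lem:move}.\qed

\subsection{Completing the proof of Theorem \ref{thm:log}}\label{sec:complete}

Let $D_{i,t}=\sum_{j\ne i}c_{ij}\KL(x_{j,t};x_{j,t-1})$. By Lemma \ref{lem:stale-log} and the definition of influence, (\ref{eq:S}) holds for each player. The parameters are $(A,L)=(\beta,0)$ for logarithmic losses and $(A,L)=(0,\sqrt\beta)$ for linear losses. In both cases $\mu=64(A+L)$.

Fix $T$ and let $M=\max_j\sum_{t=1}^T\KL(x_{j,t+1};x_{j,t})$. This is finite because all iterates lie in $\Delta^\circ$. Since $\sum_{t=2}^TD_{i,t}\le M$, Lemma \ref{lem:move} gives
\[
M\le C\Lambda+\Big(\frac{16}{64}+\frac{28}{64^2}\Big)M\le C\Lambda+\frac M2,
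\]
and so $M\le C\Lambda$. The first round contributes at most $\Lambda$ to the regret, by (\ref{eq:dom}) in the logarithmic case and trivially in the linear case. Lemma \ref{lem:regret} now yields
\[
\Reg_{i,T}\le\Lambda+100\mu\Lambda+(A+L)M\le C(A+L)\log n.
\]
\qed

\section{Proof of Theorem \ref{thm:lower}}

\paragraph{Part 1.} Give a player the fixed loss $-\log x(a)$, with $a\in[n]$ uniformly random. The comparator $e_a$ has loss zero and all losses are nonnegative. By Jensen's inequality, the expected loss in round one is at least $\log n$. Some fixed $a$ attains this bound.

\paragraph{Part 2: the game.} Let $a_1,\dots,a_N$ be distinct actions, let $\nu=1/(20n)$, and let
\[
\theta(y)=\min\big\{1,(\sqrt{8Ny}-1)_+\big\}.
\]
Thus $\theta(y)=0$ for $y\le1/(8N)$ and $\theta(y)=1$ for $y\ge1/(2N)$. When a player's opponent plays $y\in\Delta$, her outcome $\omega$ is a vector of $n$ independent Poisson variables with means
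\[
\lambda(a_1)=\nu+1,\qquad\lambda(a_{l+1})=\nu+\theta(y(a_l))^2\quad(1\le l<N),\qquad\lambda(a)=\nu\ \text{ otherwise}.
\]
Her loss is $-\log R$, where
\[
R(x,\omega)=\frac12+\frac12\min\Big(\{1\}\cup\{Nx(a):\omega(a)>0\}\Big).
\]
This loss is logarithmic, convex, and takes values in $[0,\log2]$.

\paragraph{Influence.} The KL divergence between Poisson laws with means $\lambda',\lambda$ is $\phi=\lambda'\log(\lambda'/\lambda)-\lambda'+\lambda$. If $\lambda'\le4\lambda$, then $\phi\le(\lambda'-\lambda)^2/\lambda\le9(\sqrt{\lambda'}-\sqrt\lambda)^2$. Otherwise $\phi\le\lambda'\log(\lambda'/\lambda)\le4\log(21n)(\sqrt{\lambda'}-\sqrt\lambda)^2$, since all means lie in $[\nu,1+\nu]$. Also, $\sqrt{\lambda(a_{l+1})}$ is a $\sqrt{8N}$-Lipschitz function of $\sqrt{y(a_l)}$. Hence
\[
\KL(P(y');P(y))\le72N\log(21n)\,H^2(y';y).
\]
As $H^2\le\KL$, the influence is $O(N\log N)$.

\paragraph{The players discover one action per round.} Choose $(a_1,\dots,a_N)$ uniformly among sequences of distinct actions. Call an action \emph{heavy} in a round if some player gives it mass above $1/(8N)$. At most $16N$ actions are heavy in a round.

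Consider an auxiliary run in which the feedback in round $t$ is computed with $\lambda(a_l)=\nu$ for all $l>t$. Its strategies in round $t$ depend only on $a_1,\dots,a_{t-1}$ and the players' randomness. So the probability that $a_l$ is heavy in round $t$ for some $t\le l\le N$ is at most $N^2\cdot16N/(n-N)\le1/2$. Outside this event, induction on $t$ shows that the true run coincides with the auxiliary one. Hence for some fixed sequence, with probability at least $1/2$, the action $a_N$ is not heavy in any of the first $N$ rounds.

\paragraph{Regret.} Consider a round in which $a_N$ is not heavy. Let $l$ be the least index for which some player gives $a_l$ mass below $1/(2N)$. By minimality, that player has $\lambda(a_l)\ge1$, so her loss is at least $(1-1/e)\log(4/3)>0.18$. The other player's loss is nonnegative. For either player, the uniform distribution on $\{a_1,\dots,a_N\}$ has loss at most $n\nu\log2<0.04$. After $N$ such rounds the two regrets sum to at least $N/10$.\qed

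\section{Adversarial regret bounds}

\begin{corollary}\label{cor:adv}
For known $\beta\ge1$, there are algorithms that attain the bounds of Theorems \ref{thm:bounded} and \ref{thm:log}, up to constants, when used by all players, and that have the following regret against arbitrary laws $P_t$. For bounded convex losses it is $O(\beta\Gamma^2\log T+\sqrt{nT\log T})$. For logarithmic losses it is $O(\beta\log n+n\log(T+1))$.
\end{corollary}

\begin{proof}
A player runs the fast algorithm until her regret first exceeds its self-play bound, and then switches permanently to a fallback. If all players do this, nobody ever switches.

The fallback plays the mean of the density proportional to $\exp(-\sum_{s<t}F_s)$ on $\Delta$, where the sum is over rounds since the switch. For $1$-exp-concave $F_s$ it has regret $O(n\log(T+1))$ \cite{Cov91,HAK07}. Expectations of $1$-exp-concave functions are $1$-exp-concave, because the geometric mean is concave and monotone. For bounded convex losses and $\epsilon\le1/2$, apply the fallback to the $1$-exp-concave functions $-\log(1-\epsilon F_s)$, which lie between $\epsilon F_s$ and $\epsilon F_s+\epsilon^2$. Optimizing $\epsilon$ gives regret $O(\sqrt{nT\log T})$.

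It remains to bound the regret in the round that triggers the switch. For bounded losses it is at most $1$. For logarithmic losses, let the player use $\hat x_t=(1-\nu_t)x_t+\nu_t\un$ in place of $x_t$, where $\nu_t=(t+1)^{-2}$. By (\ref{eq:dom}), round $t$ then adds at most $\log(n/\nu_t)$ to her regret, and $\sum_t(F_t(\hat x_t)-F_t(x_t))\le-\sum_t\log(1-\nu_t)\le1$. By the chain rule and data processing,
\[
\KL(\hat x_{t+1};\hat x_t)\le\KL(x_{t+1};x_t)+\frac{(\nu_t-\nu_{t+1})^2}{\nu_t(1-\nu_t)},
\]
and the last terms sum to at most $1$. So the argument of Section \ref{sec:complete} applies with $D_{i,t}$ and $M$ defined from the played strategies $\hat x_{j,t}$, and only the absolute constant changes.
\end{proof}

\end{document}
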